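# Certified Robust Generalization Can Require Exponential Size: Optimal Lower Bounds for Monotone Semidefinite Programs

Claude

*Autonomous unpublished manuscript*

## Abstract

A network may be robust although no available verifier can prove it. Certified training tries to avoid this by choosing the network to suit the verifier. We show that on some simple data no choice works. We give an explicit distribution on $[0,1]^d$ that is linearly separable and well-separated in $\ell_\infty$, and on which a ReLU network of polynomial size has zero robust test error. On this distribution, every classifier has certified test error at least $1/2-2^{-cd}$ under every semidefinite verifier of size at most $2^{cd}$, for a constant $c>0$. The verifier may run for any number of rounds, and there is no restriction on depth, weights or dual multipliers. The bound is unconditional and is optimal up to the value of $c$.

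The main ingredient is an explicit matrix of positive semidefinite (psd) rank at most $d$ whose psd rank becomes $2^{\Omega(d)}$ when any positive constant, however small, is subtracted from its entries. It follows that monotone semidefinite programs with arbitrary real coefficients need size $2^{\Omega(d)}$ to recognize unsolvable linear systems modulo 2.

## 1 Introduction

Robust accuracy is hard to measure, because attacks only bound it from above. Guarantees come from verifiers, which replace the network by a linear or semidefinite relaxation and use it repeatedly to tighten bounds on the neurons (Wong and Kolter, 2018; Raghunathan et al., 2018; Wang et al., 2021). The accuracy that verifiers certify is usually well below the accuracy that survives attacks. One would like to know whether better architectures and stronger relaxations can close this gap.

Li et al. (2022) explain the difficulty of robust generalization through expressive power. Following Yang et al. (2020), they assume that the classes are far apart.

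**Definition 1.1 (Separated data).** Two sets in $\mathbb R^d$ are $2\epsilon$-separated if the $\ell_\infty$ distance between them is at least $2\epsilon$.

They prove that $\tilde O(Nd)$ parameters fit $N$ separated points robustly, while low robust test error can require $\exp(\Omega(d))$ parameters, even for linearly separable data. Their hard distributions come from a counting argument and have exponentially long descriptions. They ask which assumptions allow robust networks of polynomial size.

We make the most favorable assumptions: the distribution is explicit and easy to sample, and a small, perfectly robust network exists. An exponential obstruction remains as soon as robustness has to be certified.

- In Section 2 we define the distribution and a general class of verifiers. Zero robust test error is attained with $\mathrm{poly}(d)$ parameters, and zero certified training error with $O(Nd)$ parameters.
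- In Section 3 we show that certified test accuracy noticeably above chance requires size $\exp(\Omega(d))$. We also treat branch and bound.
- In Section 4 we present the psd rank bound behind these results and apply it to monotone semidefinite programs.

**Table 1.** Results for our distribution at radius $\delta\in[1/4,1/2)$.

| Size | Robust generalization | Certified training | Certified generalization |
|---|---|---|---|
| Upper bound | $\mathrm{poly}(d)$ (Thm 2.2) | $O(Nd)$ (Thm 2.3) | $\exp(O(d))$ (Thm 2.3) |
| Lower bound | | | $\exp(\Omega(d))$ (Thm 3.1) |

The upper bounds count parameters. The lower bound is on the verifier, and so applies to the network whenever the verifier has size polynomial in the network.

### 1.1 Implications of our results

The lower bound holds for every function that could serve as a classifier. Changing the architecture, adding auxiliary neurons or retraining therefore cannot avoid it. Neither can moving from linear to semidefinite relaxations and iterating them to convergence.

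The obstruction is also invisible on training data. On any sample of polynomial size, interval arithmetic certifies a small network with zero error. The exponential separation between training and testing found by Li et al. thus holds, for certified robustness, on an explicit distribution.

### 1.2 Related works

**Size of robust classifiers.** Kim et al. (2025) refine the memorization bounds of Li et al. Bubeck et al. (2019) and Degwekar et al. (2019) construct tasks on which robust classifiers are hard to learn or to evaluate, under complexity assumptions or in the statistical query model. On our task a robust classifier is easy to write down and to evaluate.

**Limits of certification.** Salman et al. (2019) identify a barrier for single-neuron relaxations. Mirman et al. (2022) and Mao et al. (2026) prove incompleteness results for interval and multi-neuron relaxations. Conversely, Baader et al. (2020) show that interval-certified networks are universal approximators, and they raise the question of how large these networks must be. Theorem 3.1 answers the corresponding question for robust classification, for a much larger class of verifiers. A Boolean precedent is the reduction from hazard-free to monotone circuits of Ikenmeyer et al. (2019).

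**Semidefinite extension complexity.** Lee et al. (2015) proved the first superpolynomial psd rank bounds for explicit polytopes. Exponential bounds have recently been obtained for matchings (OpenAI, 2026) and for constraint satisfaction (Kothari and Lin, 2026; see also arXiv:2612.35578). Arguments that evaluate a test functional up to an additive error need a gap larger than that error. An iterated verifier produces gaps with no lower bound. To our knowledge, no superpolynomial psd rank bound of this kind was known.

**Monotone computation.** Oliveira and Pudlák (2019) introduced monotone linear programming circuits, which simulate both monotone circuits and real monotone span programs. They and Hrubeš (2020) asked for lower bounds in such models. Hrubeš related the question to the nonnegative rank of a matrix minus an arbitrarily small constant. Our hard function is a restriction of the XOR-SAT function of Göös et al. (2019).

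### 1.3 Notations

We write $\mathcal B(x,\delta)$ for the closed $\ell_\infty$ ball. For $z\in\{\pm1\}^n$ and $I\subseteq[n]$, let $z^I=\prod_{i\in I}z_i$. Expectations over finite sets are uniform. The *psd rank* of a nonnegative matrix $F$ is the least $r$ for which $F(a,b)=\operatorname{tr}(U_aV_b)$ with $r\times r$ real psd matrices $U_a,V_b$. It is subadditive, by taking direct sums.

## 2 Small ReLU Nets Are Robust, and Certifiable on Training Data

### 2.1 The data distribution

Take a graph with $n$ edges from an explicit family of 3-regular expanders. Identify each vertex with its set $C\subset[n]$ of three edges, and fix signs $b_C$ whose product is $-1$. For $z\in\{\pm1\}^n$ let
$$\nu(z)=\#\{C:\ z^C\ne b_C\}.$$
Every edge lies in two sets $C$, so $\nu(z)\ge1$ for all $z$.

Let $Q$ be the constant of Theorem 4.1. Introduce unknowns $\xi_{i,j}\in\{\pm1\}$ for $i\in[n]$ and $j\in[Q]$. The input has one coordinate $e$ for each equation of the form $\prod_{i\in C}\xi_{i,j_i}=\pm1$. Thus $d=\frac43Q^3n$.

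The distribution $P$ draws a uniform label $y\in\{\pm1\}$ and then draws $x$ as follows.

- If $y=+1$, choose $t\in[Q]^n$ and $\sigma\in\{\pm1\}^n$ uniformly. Let $E^+(t,\sigma)$ consist of the equations $\prod_{i\in C}\xi_{i,t_i}=b_C\sigma^C$, one for each $C$. Set $x_e=1$ on $E^+$ and $x_e=1/2$ elsewhere.
- If $y=-1$, choose $\xi$ uniformly. Let $E^-(\xi)$ consist of all equations that $\xi$ violates. Set $x_e=0$ on $E^-$ and $x_e=1/2$ elsewhere.

We have
$$|E^+(t,\sigma)\cap E^-(\xi)|=\nu(\sigma_1\xi_{1,t_1},\dots,\sigma_n\xi_{n,t_n})\ge1. \tag{1}$$
Hence the classes are $2\epsilon$-separated with $\epsilon=1/2$, the largest value possible in the unit cube. They are also separated by the hyperplane $\sum_ex_e=d/2$.

### 2.2 Verifiers

**Definition 2.1 (Semidefinite verifier).** A verifier consists of a finite family of subsets of $\mathbb R^d$, called *regions*, together with a finite list of *constraints* for each region $Z$. A constraint is a pair $(V,\mathcal G)$. Here $\mathcal G$ is a set of regions, called its *guards*, and $V$ is any symmetric-matrix-valued function on $Z$ such that $V(u)\succeq0$ whenever $u$ lies in no guard. The *size* is the number of regions plus the sum of the matrix dimensions of all constraints.

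On input $(x,y)$ and radius $\delta$, the verifier first *excludes* every region that is a coordinate half-space disjoint from $\mathcal B(x,\delta)$. It then applies the following rule for as long as possible. A region $Z$ is excluded if there are matrices $U_l\succeq0$ with
$$\sum_l\operatorname{tr}(U_lV_l(u))=-1\qquad\text{for all }u\in Z, \tag{2}$$
where $l$ ranges over the constraints of $Z$ whose guards are all already excluded.

The example is *certified* for a classifier $f$ if $\{u:yf(u)\le0\}$ is an excluded region. The *certified test error* is the $P$-probability that an example is not certified. The *certified training error* is its empirical version.

By induction, every excluded region is disjoint from the ball, so certification is sound. The regions and constraints may depend on $f$, $P$ and $\delta$ in any way, but not on the test point. The multipliers $U_l$ and the order of the steps may depend on the test point.

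**Standard verifiers.** Consider a network with $W$ neurons, counting inputs, and suppose bounds are stored in a finite set $\Theta$, such as the floating-point numbers. A *bound* is a function $g=\pm(\phi-\theta)$, where $\phi$ is a neuron value before or after activation and $\theta\in\Theta$. Its region is $\{g<0\}$.

Let $\Phi$ list the monomials of degree at most $j$ in the neuron values and activation indicators, where $j\ge1$. Take the constraints $gg'\Phi\Phi^\top$, guarded by the regions of $g$ and $g'$. Also allow $g$ and $g'$ to be $1$, $\mathrm{ReLU}(p)$ or $\mathrm{ReLU}(p)-p$ for a pre-activation $p$. These need no guard.

A dual proof of a new bound $g_0\ge0$ is an identity $g_0=\sum\operatorname{tr}(U\,gg'\Phi\Phi^\top)$. Dividing the constraints by $|g_0|$ on $\{g_0<0\}$ puts it in the form (2). For the final step, add the unguarded constraint $-yf$ on $\{yf\le0\}$. The equations of the network hold automatically, since (2) is an identity between functions of $u$.

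This verifier has size $|\Theta|^3W^{O(j)}$. With $j=1$ it contains interval propagation, the relaxation of Raghunathan et al. (2018), and the triangle relaxation with optimal intermediate bounds. For the last of these, let $l<0<h$ and $\iota=1[p>0]$, and note that
$$h(p-l)-(h-l)\,\mathrm{ReLU}(p)=-l\,\iota^2(h-p)+h(1-\iota)^2(p-l).$$
Larger $j$ gives the sum-of-squares hierarchy.

### 2.3 Upper bounds

**Theorem 2.2.** For every $\delta<1/2$, some ReLU network with $\mathrm{poly}(d)$ parameters classifies all of $\mathcal B(x,\delta)$ correctly for every $(x,y)$ in the support of $P$.

**Theorem 2.3.** Let $\delta<1/2$. For any $N$ examples from $P$, some ReLU network with $O(Nd)$ parameters has zero certified training error under interval propagation. In particular, zero certified test error is attained by a network and a verifier of size $\exp(O(d))$. If $\delta<1/4$, then $O(d)$ parameters suffice for zero certified test error.

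Both proofs are in Appendix B.

## 3 Hardness of Certified Generalization

### 3.1 Main result

**Theorem 3.1.** There is a constant $c>0$ such that the following holds for all large $d$ as above. For every radius $\delta\ge1/4$, every function $f:\mathbb R^d\to\mathbb R$ and every verifier of size at most $2^{cd}$, the certified test error of $f$ on $P$ is at least $\frac12-2^{-cd}$.

By Theorem 2.3, both the exponential rate and the threshold $1/4$ are best possible for $P$.

Consider the standard verifiers with $|\Theta|\le2^{o(d)}$. At any fixed level $j$, certified accuracy $0.51$ requires $\exp(\Omega(d))$ neurons. For networks of polynomial size it requires level $j=\Omega(d/\log d)$.

### 3.2 Lower bound for branch and bound

A *relaxation* for $f$ consists of a family of sets, called *literals*, and a list of constraints on $\mathbb R^d$ whose guards are literals. The family is closed under complements and contains $\{f\le0\}$ and $\{f\ge0\}$. Size is counted as in Definition 2.1.

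A *branch-and-bound proof* for $(x,y)$ is a binary tree, which may depend on $(x,y)$ arbitrarily. Every path starts with the literal $\{yf\le0\}$, and each internal node splits into a literal and its complement. Each leaf must be closed in one of two ways:

- its path contains a coordinate half-space disjoint from the ball;
- it carries an identity (2) on $\mathbb R^d$, using only constraints whose guards all have their complements on the path.

Tightening a bound inside a subdomain is a split in which one child is a leaf.

**Theorem 3.2.** There is a constant $c'>0$ such that the following holds for large $d$. Fix $\delta\ge1/4$, any $f$ and any relaxation of size $S$. If $\log S\cdot\log(2T)\le c'd$, then the examples that have a proof with at most $T$ leaves have probability at most $\frac12+2^{-cd}$.

Thus a relaxation of polynomial size needs $\exp(\Omega(d/\log d))$ branches on almost half of the test points, whichever network is used. Both theorems are proved in Appendix C.

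## 4 Lower Bounds for Monotone Semidefinite Programs

### 4.1 Main results for arbitrarily small gaps

**Theorem 4.1.** There is a constant $Q$ such that, for all large $n$ and **every** $\varepsilon\in(0,1]$, the matrix
$$\big[\nu(\xi_{1,t_1},\dots,\xi_{n,t_n})-\varepsilon\big]_{\xi\in\{\pm1\}^{n\times Q},\ t\in[Q]^n}$$
has psd rank at least $2^n$.

For $\varepsilon=0$ the psd rank is at most $d$, by (1). So the proof cannot tolerate any additive error in the entries.

A *semidefinite lift of size $r$* of a convex set is a representation of it as a linear image of an affine slice of the $r\times r$ psd cone. A *monotone semidefinite program* for a Boolean function $F$ is a lift of a closed convex set $K\subset\mathbb R^d$ with $K+\mathbb R^d_{\ge0}\subseteq K$ and $K\cap\{0,1\}^d=F^{-1}(1)$.

**Corollary 4.2.** Let $F(p)=1$ if and only if the equations $\{e:p_e=1\}$ have no common solution. Every monotone semidefinite program for $F$ has size $2^{\Omega(d)}$.

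The function $F$ is computable by Gaussian elimination. The corollary includes monotone linear programs and monotone circuits as special cases. It is optimal up to the constant in the exponent.

### 4.2 Proof sketch of Theorem 4.1

A factorization with $\varepsilon>0$ can be turned into a factorization $\nu=\operatorname{tr}(U_\xi V(t))$ in which every $V(t)$ is positive definite. These matrices may be arbitrarily ill-conditioned. The following structure theorem, which is the main new tool, moves all of the ill-conditioning into a polynomial of low degree.

**Theorem 4.3.** For every $\theta\in(0,1)$ there is $q$ with the following property. Let $m\ge1$ and $r\le2^m$, and let $V(t)$, $t\in[2q]^m$, be arbitrary positive definite $r\times r$ matrices. Put $D=\lceil\theta m\rceil$ and $R=r\binom m{\le D}$. Then there are weights $w(t)>0$ and maps $\pi_1,\dots,\pi_m:[2q]\to\{\pm1\}$ such that, with $\pi(t)=(\pi_j(t_j))_j$,
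$$\sum_{t:\,\pi(t)=v}w(t)V(t)=G(v)A(v)G(v)^\top\qquad\text{for all }v\in\{\pm1\}^m.$$
Here the $R$ columns of $G$ form a basis of the $\mathbb R^r$-valued polynomials of degree at most $D$, and
$$0\prec A(v)\preceq2^{1+\theta m}\,\mathrm{Id},\qquad \mathbb E_v\operatorname{tr}A(v)^{-1}\le2R.$$

We now have an exact identity for a multiple of $\nu$, of the form $\operatorname{tr}(\Psi A\Psi^\top)$ with $\Psi$ of low degree. We reduce $\Psi$ modulo the local consequences of the parity equations and normalize the remainder. This gives a bounded function $H$, and we estimate its pseudoexpectation in two ways.

A smoothing argument shows that the pseudoexpectation is at least $2^{-O(n)}$. A dimension count shows that it is much smaller. The discarded terms may be enormous, but the dimension count does not depend on their magnitude. The full proof is in Appendix D.

**Remark 4.4.** The dimension counts adapt the rank method of Razborov (1990) and Pitassi and Robere (2017). Lemma D.1 uses the leverage-score sampling idea of Cohen et al. (2015), and Lemma D.3 is a relative of Forster's (2002) rescaling. Lemma D.4, which factors a smoothed psd function and bounds the high-degree Fourier mass of the factor, follows the approach of the recent psd rank bounds (OpenAI, 2026; Kothari and Lin, 2026). We claim no novelty for that lemma.

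## 5 Conclusion

On explicit, linearly separable data with a small robust classifier, certified generalization by semidefinite verifiers costs $\exp(\Theta(d))$, whichever network is chosen.

The result has limits. The constant in the exponent is very small. The attack is in $\ell_\infty$, with radius at least half of the largest feasible one. The model does not cover sampling-based certificates, or verifiers that build new constraints from the test point beyond a fixed exponentially large list. It would be interesting to remove these restrictions.

## A Preliminaries

**Lemma A.1** (R. I. Oliveira, 2010). For symmetric matrices $\Delta_i$ and independent uniform signs $s_i$,
$$\mathbb E\operatorname{tr}\exp\Big(\sum_is_i\Delta_i\Big)\le\operatorname{tr}\exp\Big(\tfrac12\sum_i\Delta_i^2\Big).$$

**Lemma A.2** (factorization theorem; Gouveia et al., 2013). Suppose a compact convex set has a semidefinite lift of size $r$. For finitely many points $p$ of the set and affine functions $h$ nonnegative on it, the matrix $[h(p)]$ has psd rank at most $r+1$.

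**Lemma A.3.** Let $B,B'$ be psd quadratic forms on a finite-dimensional space. Choose a basis in which both are diagonal, and let $\mathcal E(B,B')$ be the span of the basis vectors on which $B>B'$. Then every $Y$ has some $Y'\in Y+\mathcal E$ with $B(Y')\le B'(Y)$. If $B\le B'$ on a subspace of codimension $j$, then $\dim\mathcal E\le j$.

*Proof.* Obtain $Y'$ by deleting the coordinates of $Y$ that belong to $\mathcal E$. For the second claim, $B>B'$ on $\mathcal E\setminus\{0\}$. ∎

**Lemma A.4** (Grigoriev, 2001). There is a constant $\kappa>0$ such that, for large $n$ and $k=\lfloor\kappa n\rfloor$, some $\Lambda:\{\pm1\}^n\to\mathbb R$ has the following properties.

1. Its Fourier coefficients lie in $\{0,\pm1\}$, so $|\Lambda|\le2^n$. Moreover $\mathbb E\Lambda=1$ and $\mathbb E[\Lambda z^C]=b_C$.
2. $\mathbb E[\Lambda p^2]\ge0$ whenever $\deg p\le k$.
3. If $\deg p\le k$ and $\mathbb E[\Lambda p^2]=0$, then $z^{[n]}\Lambda p$ has degree at most $n-k$. In particular, so does $z^{[n]}\Lambda\nu$.

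*Proof.* By expansion, choose $\kappa$ so that every cut with at most $2k$ edges has a side containing at most a sixth of the vertices. If $I$ is such a cut, let $\hat\Lambda(I)$ be the product of $b_C$ over that side. Set all other coefficients to zero. This gives (1).

Call two sets of size at most $k$ equivalent if their symmetric difference is a cut. The symmetric difference of two small sides contains at most a third of the vertices, so it is again the smaller side of its cut. Hence, within the class of $I_0$,
$$\hat\Lambda(I\triangle I')=\hat\Lambda(I\triangle I_0)\,\hat\Lambda(I'\triangle I_0).$$
The matrix $[\hat\Lambda(I\triangle I')]$ is therefore a direct sum of psd blocks of rank one, which gives (2).

For (3), Cauchy–Schwarz gives $\mathbb E[\Lambda pz^I]=0$ for $|I|\le k$. Multiplication by $z^{[n]}$ complements every monomial. Finally, $\nu=\frac12\sum_C(1-b_Cz^C)$, and each summand satisfies the hypothesis of (3). ∎

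## B Proofs for Section 2

**Proof of Theorem 2.2.** Gaussian elimination gives a polynomial-size NAND circuit that outputs 1 exactly on indicators of unsolvable systems. Implement each gate as $1-\mathrm{ReLU}(a+b-1)$. The result is a polynomial-size network $F:[0,1]^d\to[0,1]$.

Choose $2d+1$ disjoint open intervals in $(\delta,1-\delta)$. Let $h_j$ be the ramp that is 0 to the left of the $j$th interval and 1 to its right, applied coordinatewise. Put
$$f(u)=\sum_j\big(2F(h_j(u))-1\big).$$
Let $u\in\mathcal B(x,\delta)$. At least $d+1$ intervals contain no coordinate of $u$. For these, $h_j(u)$ is the indicator of a system. That system contains $E^+$ if $y=1$ and avoids $E^-$ if $y=-1$, so the corresponding summand equals $y$. There are at most $d$ other summands, and they lie in $[-1,1]$. Hence $yf(u)\ge1$. ∎

**Proof of Theorem 2.3.** Let $\eta=1/2-\delta$. Summing over the sets $E^+$ of the positive training examples, put
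$$f(u)=\sum_{E^+}\mathrm{ReLU}\Big(\eta-\sum_{e\in E^+}\mathrm{ReLU}(1/2-u_e)\Big)-\frac\eta2.$$
On the ball of a positive training example, its own inner sum is zero, so $f\ge\eta/2$. On the ball of any negative example, every inner sum has a term of size at least $\eta$ by (1), so $f=-\eta/2$. Both deductions are interval computations that use a constant number of distinct bounds.

There are at most $(2Q)^n$ positive examples in total, which gives the second claim. For $\delta<1/4$, interval propagation certifies
$$f(u)=\sum_e\big(\mathrm{ReLU}(u_e-3/4)-\mathrm{ReLU}(1/4-u_e)\big)$$
on the whole support. ∎

## C Proofs for Section 3

### C.1 Proof of Theorem 3.1

Let $S$ be the size of the verifier. Write $\alpha=(t,\sigma)$, and let $\nu(\alpha,\xi)$ denote the quantity (1). Define $u^\xi$ to be $1/4$ on $E^-(\xi)$ and $3/4$ elsewhere. This point lies in the ball of the negative example $\xi$.

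Let $\mathcal A$ be the set of certified $\alpha$, and let $\mathcal X=\{\xi:f(u^\xi)\le0\}$. Let $p$ and $p'$ be their densities. By soundness, the certified accuracy is at most $(p+p')/2$. We may assume $p+p'=1+\gamma$ with $\gamma>0$.

**Step 1: Collapse all rounds into one factorization.** This follows the simulations of circuits by linear programs in Oliveira and Pudlák (2019) and Hrubeš (2020). Restrict all functions to the finite set $\{u^\xi\}$. For each constraint $(V_l,\mathcal G_l)$ of a region $Z$, there is $\mu_l\ge0$ such that
$$V_l^*=1_ZV_l+\mu_l\sum_{G\in\mathcal G_l}1_G\,\mathrm{Id}$$
is psd on this set. Let $V^*(\xi)$ be the direct sum of all the $V_l^*(u^\xi)$ and of the $d$ scalars $1[e\in E^-(\xi)]$. Let $\mathcal K$ be the convex cone of functions $\xi\mapsto\operatorname{tr}(UV^*(\xi))$ with $U\succeq0$. It contains every $\nu(\alpha,\cdot)$.

We claim that if $Z$ is excluded on the example $\alpha$, then $\lambda\nu(\alpha,\cdot)-1_Z\in\mathcal K$ for all large $\lambda$.

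The ball of $\alpha$ allows the value $3/4$ in every coordinate, and the value $1/4$ in every coordinate outside $E^+$. So for an initially excluded half-space, $1_Z$ is either zero or $1[e\in E^-(\xi)]$ for some $e\in E^+$. The claim holds in both cases.

If $Z$ is excluded by (2), then $\mathcal K$ contains
$$\sum_l\operatorname{tr}(U_lV_l^*)=-1_Z+\sum_l\mu_l\operatorname{tr}(U_l)\sum_{G\in\mathcal G_l}1_G.$$
Every guard here was excluded earlier. Adding nonnegative multiples of the functions $\lambda\nu-1_G$ cancels the guard terms and proves the claim.

Take $Z=\{f\le0\}$. It follows that, for large $\lambda$, the matrix $\lambda\nu(\alpha,\xi)-1_{\mathcal A}(\alpha)1_{\mathcal X}(\xi)$ has psd rank at most $S+d$.

**Step 2: Symmetrize.** Consider the group that, for each $i$, permutes the unknowns $\xi_{i,1},\dots,\xi_{i,Q}$ and changes their signs. It acts transitively on the $\xi$'s, acts transitively on the $\alpha$'s, and preserves $\nu(\alpha,\xi)$.

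Apply $J=O(n/\gamma^2)$ random group elements to the pair $(\mathcal A,\mathcal X)$. By Hoeffding's inequality and a union bound, we obtain indicators $A_j(\alpha)$ and $X_j(\xi)$ such that
$$\sum_jA_j\ge(p-\gamma/3)J,\qquad\sum_jX_j\ge(p'-\gamma/3)J$$
everywhere. Now
$$\begin{aligned}
J\lambda\nu-\frac{\gamma J}3={}&\sum_j(\lambda\nu-A_jX_j)+\sum_j(1-A_j)(1-X_j)\\
&+\Big(\sum_jA_j-(p-\gamma/3)J\Big)+\Big(\sum_jX_j-(p'-\gamma/3)J\Big).
\end{aligned}$$
The right side has psd rank at most $J(S+d+1)+2$. Restricting to $\sigma=(1,\dots,1)$ and applying Theorem 4.1 gives
$$\gamma^2=O\big(n(S+d)2^{-n}\big).$$
If $S\le2^{n/4}$ and $n$ is large, then $\gamma\le2^{-n/4}$. Since $d=\frac43Q^3n$, the theorem follows. ∎

### C.2 Proof of Theorem 3.2

We use the width argument of Ben-Sasson and Wigderson (2001). Put $h=\lfloor\log_2T\rfloor$. Build a verifier whose regions are all intersections of at most $h+2$ literals. Give each region $Z$ the following constraints:

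- $(-1,\{Z',Z''\})$ for all regions $Z',Z''$ with $Z\subseteq Z'\cup Z''$;
- $(V,\{Z\cap G:G\in\mathcal G\})$ for each constraint $(V,\mathcal G)$ of the relaxation, provided $Z$ is an intersection of at most $h+1$ literals.

The size is $S^{O(h+1)}$. The empty region is excluded vacuously, and so is any region covered by two excluded regions.

Fix a proof tree. We claim the following for $0\le j\le h$. Suppose a node has fewer than $2^{j+1}$ leaves below it, $Z$ is an intersection of at most $h+1-j$ literals, and $Z\setminus L$ is excluded for every literal $L$ on the path to the node. Then $Z$ is excluded.

At a leaf closed by a half-space $L$, use $Z\subseteq L\cup(Z\setminus L)$. At a leaf closed by an identity, all the required guards $Z\cap G$ are excluded by hypothesis.

At an internal node, one child has fewer than $2^j$ leaves. Let $L$ be its literal. By induction at that child, with $j-1$ in place of $j$, the region $Z\cap L$ is excluded. The hypothesis then holds for $Z$ at the other child, and induction applies again.

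Applying the claim at the root, with $Z=\{yf\le0\}$ and $j=h$, shows that the example is certified. Theorem 3.1 completes the proof. ∎

## D Proofs for Section 4

### D.1 Random halves

Let $q\ge4$ be even and let $\Omega=[2q]$. A *random half* is a uniform $q$-subset of $\Omega$. A *random cell* of $\Omega^m$ is a product of $m$ independent random halves. The random objects constructed below may use additional randomness. Throughout, $\mathcal H$ is a finite-dimensional Euclidean space.

**Lemma D.1.** For each $\rho>1$ there is $K=O_\rho(\log q)$ with the following property. Let $\mathcal N\subseteq\mathcal H^\Omega$ be a subspace and $c$ a random half. Then there are random subspaces $\mathcal L_\omega\subseteq\mathcal H$, $\omega\in c$, such that $\mathbb E\sum_{\omega\in c}\dim\mathcal L_\omega\le K\dim\mathcal N$ and
$$\sum_{\omega\in c}\operatorname{dist}(Y_\omega,\mathcal L_\omega)^2\le\rho\sum_{\omega\notin c}\|Y_\omega\|^2\qquad\text{for all }Y\in\mathcal N.$$

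*Proof.* Choose $\gamma\in(0,1)$ with $(1+2\gamma)/(1-\gamma)\le\rho$, and put $\eta=\gamma^2/(4\ln q)$. Split $\Omega$ uniformly at random into two groups of $q/2$ pairs each. Form $c$ by choosing one element of each pair with a fair coin. We construct $\mathcal L_\omega$ for the first group. The second group is symmetric.

Define the quadratic forms $B_\omega(Y)=\|Y_\omega\|^2$ on $\mathcal N$. Let $B$ be the sum of $B_\omega$ over the $q/2$ elements of the *second* group that lie outside $c$.

*Step 1.* For every $\omega$ in the first group, whether or not it lies in $c$, let
$$\mathcal L^0_\omega=\{Y_\omega:Y\in\mathcal E(B_\omega,\eta B)\},\qquad B'_\omega(Y)=\operatorname{dist}(Y_\omega,\mathcal L^0_\omega)^2.$$
Then $B'_\omega\preceq B_\omega$, and $B'_\omega\preceq\eta B$ by Lemma A.3. Each basis vector with $B_\omega>\eta B$ contributes more than $\eta/(1+\eta)$ to $\operatorname{tr}\big(B_\omega(B+B_\omega)^+\big)$, where $+$ denotes the pseudoinverse. Hence
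$$\dim\mathcal L^0_\omega\le(1+1/\eta)\operatorname{tr}\big(B_\omega(B+B_\omega)^+\big).$$

Let $\omega$ be the chosen element of a given pair in the first group. It is exchangeable with the $q/2$ elements that define $B$. The $q/2+1$ corresponding traces sum to the rank of $B+B_\omega$, so each has expectation at most $\dim\mathcal N/(q/2+1)$. The total expected dimension over the chosen elements of the first group is therefore at most $(1+1/\eta)\dim\mathcal N$.

*Step 2.* Condition on everything except the coins of the first group. This fixes all the forms $B'_\omega$. Let $S_+$ and $S_-$ be their sums over the chosen and unchosen elements of the first group. The form $\Sigma=B+S_++S_-$ does not depend on the coins. Pass to the quotient by its kernel and choose coordinates in which $\Sigma=\mathrm{Id}$.

We have $S_+-S_-=\sum_is_i\Delta_i$ with independent signs $s_i$, where $\Delta_i=B'_\omega-B'_{\omega'}$ for the $i$th pair $\{\omega,\omega'\}$. Since $0\preceq B'_\omega\preceq\eta\,\mathrm{Id}$,
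$$\sum_i\Delta_i^2\preceq2\sum_\omega(B'_\omega)^2\preceq2\eta\,\mathrm{Id}.$$
Apply Lemma A.1 to the matrices $\gamma\Delta_i/(2\eta)$. The expected number of eigenvalues of $S_+-S_-$ above $\gamma$ is at most
$$e^{-\gamma^2/(4\eta)}\dim\mathcal N=\dim\mathcal N/q.$$
On a subspace whose codimension is this number, $(1-\gamma)S_+\le(1+\gamma)S_-+\gamma B$.

Let $\mathcal E$ be the space that Lemma A.3 associates with these two forms, and set
$$\mathcal L_\omega=\mathcal L^0_\omega+\{Y_\omega:Y\in\mathcal E\}.$$
This adds at most $\frac12\dim\mathcal N$ to the total expected dimension. By Lemma A.3, the sum of $\operatorname{dist}(Y_\omega,\mathcal L_\omega)^2$ over the chosen elements of the first group is at most
$$\frac{(1+\gamma)S_-(Y)+\gamma B(Y)}{1-\gamma}.$$
Adding the estimates for the two groups proves the lemma with $K=3+2/\eta$. ∎

For $X\subseteq\Omega^m$ write $\|Y\|_X^2=\sum_{t\in X}\|Y(t)\|^2$.

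**Lemma D.2.** Let $\mathcal N\subseteq\mathcal H^{\Omega^m}$ be a subspace and $c$ a random cell. There is a random set $c^{\rm bad}\subseteq c$ with $\mathbb E|c^{\rm bad}|\le K^m\dim\mathcal N$ and
$$\|Y\|^2_{c\setminus c^{\rm bad}}\le\big((1+\rho)^m-1\big)\|Y\|^2_{\Omega^m\setminus c}\qquad\text{for all }Y\in\mathcal N.$$

*Proof.* We use induction on $m$. For $m=0$, take $c^{\rm bad}=c$ if $\mathcal N\ne0$, and $c^{\rm bad}=\emptyset$ otherwise.

For $m\ge1$ write $c=c_1\times c'$. Apply Lemma D.1 to the first coordinate, with $\mathcal H^{\Omega^{m-1}}$ in place of $\mathcal H$. The resulting spaces $\mathcal L_\omega$ are independent of $c'$. Apply the induction hypothesis to each of them with the cell $c'$, and let $c^{\rm bad}$ be the union of the bad sets in the slices $\{\omega\}\times c'$. Its expected size is at most $K^m\dim\mathcal N$.

Given $Y\in\mathcal N$, put
$$X=c_1\times(\Omega^{m-1}\setminus c'),\qquad a=\|Y\|_X,\qquad b=\|Y\|_{(\Omega\setminus c_1)\times\Omega^{m-1}},$$
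and let $\beta^2=(1+\rho)^{m-1}-1$. On $c_1\times\Omega^{m-1}$ we can write $Y=Y'+e$, where the slices of $Y'$ lie in the spaces $\mathcal L_\omega$ and $\|e\|^2\le\rho b^2$. Then
$$\begin{aligned}
\|Y\|_{c\setminus c^{\rm bad}}&\le\beta\|Y'\|_X+\|e\|_c\\
&\le\beta a+\beta\|e\|_X+\|e\|_c\\
&\le\beta a+\sqrt{(1+\beta^2)\rho}\;b.
\end{aligned}$$
Now apply Cauchy–Schwarz and use $\beta^2+(1+\beta^2)\rho=(1+\rho)^m-1$. ∎

### D.2 Reweighting

Given positive definite $r\times r$ matrices $V(t)$ and weights $w(t)>0$, define the *leverage* of a point $t$ in a set $c\ni t$ by
$$\lambda_c(t)=\operatorname{tr}\Big(w(t)V(t)\Big(\sum_{t'\in c}w(t')V(t')\Big)^{-1}\Big).$$
The leverages in $c$ sum to $r$, and $\lambda_c(t)$ can only decrease when $c$ grows.

**Lemma D.3.** There are weights for which a random cell $c$ satisfies
$$\mathbb E\sum_{t\in c}\lambda_c(t)^2\le r^24^mq^{-m}.$$

*Proof.* Let $c'$ be a product of $m$ independent uniform $(q/2)$-subsets of $\Omega$. On the hyperplane $\sum_ts_t=0$, consider
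$$\Gamma(s)=\mathbb E\log\det\sum_{t\in c'}e^{s_t}V(t).$$
Up to an additive constant, $\Gamma(s)$ is at least $r\,\mathbb E\max_{t\in c'}s_t$. This lower bound is continuous and positively homogeneous. It is also positive for $s\ne0$, because the average of $s$ over $c'$ has mean zero and any two points lie in a common $c'$. Hence $\Gamma$ attains a minimum on the hyperplane. Take $w(t)=e^{s_t}$ at that minimum.

The partial derivatives of $\Gamma$ are $\mathbb E[\lambda_{c'}(t)1_{t\in c'}]$. At the minimum they are all equal, and they sum to $r$. Therefore
$$\mathbb E[\lambda_{c'}(t)\mid t\in c']=r(q/2)^{-m}\qquad\text{for every }t.$$

Fix $t$, and take independent copies $c',c''$ conditioned to contain $t$. In each coordinate, extend the union of their factors uniformly to a $q$-set. By symmetry this yields a random cell $c$ conditioned to contain $t$. Since $\lambda_c(t)^2\le\lambda_{c'}(t)\lambda_{c''}(t)$,
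$$\mathbb E[\lambda_c(t)^2\mid t\in c]\le r^2(q/2)^{-2m}.$$
Multiply by $\Pr[t\in c]$ and sum over $t$. ∎

### D.3 Proof of Theorem 4.3

Choose $\rho>1$ with $(1+\rho)/2\le2^\theta$. Then choose $q$ so large that $512Kq^{-\theta}\le1/4$. Take the weights of Lemma D.3 and absorb them into $V$.

**Step 1: Choose the maps.** Let $\mathcal N$ be the span of the functions $t\mapsto g(t)V(t)^{1/2}\phi$, where $\phi\in\mathbb R^r$ and the scalar function $g$ depends on at most $m-D$ coordinates. Then
$$\dim\mathcal N\le r2^m(2q)^{m-D}.$$

Choose the $\pi_j$ independently and uniformly among the maps that take each sign $q$ times. For each $v$, the fiber $c_v=\pi^{-1}(v)$ is a random cell. Let $c_v^{\rm bad}$ be given by Lemma D.2. By Cauchy–Schwarz, Lemma D.3 and $r\le2^m$,
$$\mathbb E\sum_v\sum_{t\in c_v^{\rm bad}}\lambda_{c_v}(t)\le2^m\big(r^24^mq^{-m}K^m\dim\mathcal N\big)^{1/2}\le(512Kq^{-\theta})^{m/2}\le\frac12.$$
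Fix an outcome in which the double sum is at most $1/2$. Put
$$M(v)=\sum_{t\in c_v}V(t),\qquad M'(v)=\sum_{t\in c_v\setminus c_v^{\rm bad}}V(t).$$
Then $\operatorname{tr}\big((M-M')M^{-1}\big)\le1/2$, so $M'(v)\succeq M(v)/2$ for every $v$.

**Step 2: Bound the reproducing kernel.** Give the $\mathbb R^r$-valued polynomials of degree at most $D$ the inner product $\mathbb E_v[p^\top M^{-1}p']$. Let the columns of $G$ be an orthonormal basis, and put $\Pi(v)=G(v)G(v)^\top$. Thus
$$\mathbb E[G^\top M^{-1}G]=\mathrm{Id},\qquad\mathbb E\operatorname{tr}(M^{-1}\Pi)=R.$$
We claim that
$$M(v)\preceq2^{1+\theta m}\,\Pi(v)\qquad\text{for all }v. \tag{3}$$

Fix $v_0$ and $\phi_0\in\mathbb R^r$. Write $\|\phi\|_M^2=\phi^\top M\phi$, and define
$$\phi(v)=2^{-m}M(v)^{-1}G(v)G(v_0)^\top\phi_0,\qquad h(v)=1[v=v_0]\,\phi_0-\phi(v).$$
By orthonormality,
$$\sum_vG(v)^\top h(v)=0,\qquad\sum_v\|\phi(v)\|^2_{M(v)}=2^{-m}\phi_0^\top\Pi(v_0)\phi_0.$$
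The first identity says that $h$ has no monomials of degree at most $D$. So $v^{[m]}h(v)$ has degree at most $m-D$, and the function
$$Y(t)=\pi(t)^{[m]}\,V(t)^{1/2}h(\pi(t))$$
belongs to $\mathcal N$. The inequality of Lemma D.2 holds for every element of $\mathcal N$. For this $Y$ and the cell $c_{v_0}$, it reads
$$\|\phi_0-\phi(v_0)\|^2_{M'(v_0)}\le\big((1+\rho)^m-1\big)\sum_{v\ne v_0}\|\phi(v)\|^2_{M(v)}.$$
The triangle inequality and Cauchy–Schwarz now give
$$\|\phi_0\|^2_{M'(v_0)}\le(1+\rho)^m\sum_v\|\phi(v)\|^2_{M(v)}\le2^{\theta m}\phi_0^\top\Pi(v_0)\phi_0.$$
Since $M'\succeq M/2$, this proves (3).

**Step 3: Factor.** By (3), $\Pi$ is invertible. The matrix $O=\Pi^{-1/2}G$ has orthonormal rows. Set
$$A=O^\top\Pi^{-1/2}M\Pi^{-1/2}O+(\mathrm{Id}-O^\top O).$$
Then $GAG^\top=M$. The eigenvalues of $A$ are those of $\Pi^{-1/2}M\Pi^{-1/2}$, together with $R-r$ ones. So (3) gives the upper bound on $A$, and
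$$\mathbb E\operatorname{tr}A^{-1}=\mathbb E\operatorname{tr}(M^{-1}\Pi)+R-r\le2R.\qquad∎$$

### D.4 Positivity for bounded factorizations

Let $m=\ell n$, and split $v\in\{\pm1\}^m$ into blocks $v_1,\dots,v_n$ of $\ell$ bits each. Let $a=(a_1,\dots,a_n)$ range over tuples of nonempty subsets of $[\ell]$. Define
$$z_i=z_i(a,v)=v_i^{a_i},\qquad L_a(H)=\mathbb E_v[\Lambda(z)H(v)].$$
For fixed $a$, the vector $z$ is uniform.

**Lemma D.4.** Let $F(v)$ and $U_a$ be psd matrices of a common size, with $\operatorname{tr}U_a\le1$. Then
$$\mathbb E_aL_a\big(\operatorname{tr}(U_aF)\big)\ge-2^{3n+1}(2^\ell-1)^{-k/4}\max_v\|F(v)\|_{\rm F}.$$

*Proof.* Put $\mu=(2^\ell-1)^{1/4}$. Let $J_i$ be the row of blocks $(\mu^{-|I|}z^I\,\mathrm{Id})_{I\subseteq[i]}$. We construct psd matrices $X_i$, depending only on $a_{\le i}$ and $v_{>i}$, such that
$$\mathbb E[F\mid z_{\le i},v_{>i}]=J_iX_iJ_i^\top,\qquad\mathbb E\|X_i\|_{\rm F}^2\le2^i\,\mathbb E\|F\|_{\rm F}^2.$$
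Start with $X_0=F$.

Given $X_{i-1}$, let $\hat X$ denote its Fourier coefficients in the block $v_i$. Its conditional means given $z_i=\pm1$ are $X_\pm=\hat X(\emptyset)\pm\hat X(a_i)$. Define symmetric matrices $B_0,B_1$ by $B_0\pm B_1=X_\pm^{1/2}$, and put
$$X_i=\begin{pmatrix}B_0\\\mu B_1\end{pmatrix}\begin{pmatrix}B_0&\mu B_1\end{pmatrix}.$$
The first property follows from $(B_0+z_iB_1)^2=X_{z_i}$.

For the second, note that
$$B_0^2+B_1^2=\hat X(\emptyset),\qquad B_0B_1+B_1B_0=\hat X(a_i).$$
Let $e$ be a unit eigenvector of $B_1$ with eigenvalue $\beta$. Since $B_0\pm B_1\succeq0$,
$$|e^\top\hat X(a_i)e|=2|\beta|\,e^\top B_0e\ge2\beta^2.$$
Summing squares over an eigenbasis gives $\|B_1^2\|_{\rm F}\le\frac12\|\hat X(a_i)\|_{\rm F}$. Consequently
$$\|X_i\|_{\rm F}^2=\|B_0^2+\mu^2B_1^2\|_{\rm F}^2\le2\|\hat X(\emptyset)\|_{\rm F}^2+\tfrac12\mu^4\|\hat X(a_i)\|_{\rm F}^2.$$
Averaging over the $\mu^4$ choices of $a_i$ and using Parseval's identity completes the induction.

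Obtain $J'$ from $J_n$ by setting the blocks with $|I|>k$ to zero. Then $\operatorname{tr}(U_aJ'X_nJ'^\top)$ is a sum of squares of polynomials of degree at most $k$ in $z$, so its integral against $\Lambda$ is nonnegative. In operator norm,
$$\|J_n\|,\ \|J'\|\le2^{n/2},\qquad\|J_n-J'\|\le2^{n/2}\mu^{-k}.$$
Replacing $J_n$ by $J'$ therefore changes the trace by at most $2^{n+1}\mu^{-k}\|X_n\|_{\rm F}$. Use $|\Lambda|\le2^n$ and average over $a$. ∎

### D.5 Proof of Theorem 4.1

In this proof the constants in $O(n)$ are absolute. In particular they do not depend on $\ell$.

**Step 1: Set the parameters.** Let $\ell$ be a large constant that depends only on $\kappa$. It is fixed at the end. Put $m=\ell n$. Choose $\theta$ so small that, for large $n$, the degree $D=\lceil\theta m\rceil$ satisfies
$$D\le k/4,\qquad\binom m{\le D}\le2^n,\qquad2^{1+\theta m}\le2^n.$$
Take $q$ from Theorem 4.3 and put $Q=(2q)^\ell$. Identify $[Q]$ with $\Omega^\ell$ and $[Q]^n$ with $\Omega^m$.

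Suppose that $\nu-\varepsilon=\operatorname{tr}(U_\xi V(t))$ with matrices of size less than $2^n$. For small $\varepsilon'>0$, replace $V(t)$ by $(V(t)+\varepsilon'\mathrm{Id})\oplus1$, and replace $U_\xi$ by $U_\xi\oplus(\varepsilon-\varepsilon'\operatorname{tr}U_\xi)$. We obtain
$$\nu(\xi_{1,t_1},\dots,\xi_{n,t_n})=\operatorname{tr}(U_\xi V(t)),\qquad U_\xi\succeq0,\quad V(t)\succ0, \tag{4}$$
with size $r\le2^n$.

Apply Theorem 4.3 to $V$. It gives $w,\pi,G,A$ with $R\le4^n$ and $A\preceq2^n\mathrm{Id}$. The bit $z_i(a,\pi(t))$ depends on $t$ only through $t_i\in[Q]$. So for each $a$ there is a table $\xi^a$ with $\xi^a_{i,t_i}=z_i(a,\pi(t))$ for all $i$ and $t$.

Multiply (4) for this table by $w(t)$ and sum over $\pi(t)=v$. With $\Psi_a=U_{\xi^a}^{1/2}G$ and $\bar w(v)=\sum_{\pi(t)=v}w(t)$, we get
$$\bar w(v)\,\nu(z)=\operatorname{tr}\big(\Psi_a(v)A(v)\Psi_a(v)^\top\big). \tag{5}$$

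**Step 2: Reduce the polynomial factor.** Fix $a$, and consider the form $p\mapsto L_a(p^2)$ on polynomials in $v$ of degree at most $D$.

This form is psd. Indeed, in each block $i$ fix all bits except one bit that belongs to $a_i$. Then $p$ becomes a polynomial of degree at most $D$ in $z$, and Lemma A.4(2) applies.

For a monomial $v^I$, the conditional mean $\mathbb E[v^I\mid z]$ vanishes unless $v^I=z^{I'}$ for some $I'$, and in that case $|I'|\le|I|$. So the matrix of the form in the monomial basis has unit diagonal and entries in $\{0,\pm1\}$. Its Gram vectors are pairwise orthogonal or equal up to sign. Thus it is a direct sum of blocks $ss^\top$, where each $s$ is a vector of signs. This has two consequences.

- Every nonzero eigenvalue is at least 1.
- The kernel is spanned by polynomials $v^I(1-sz^{I'})$ with $|I|\le D$, $|I'|\le2D$ and $s=\mathbb E[\Lambda z^{I'}]\in\{\pm1\}$. Each factor $1-sz^{I'}$ satisfies the hypothesis of Lemma A.4(3).

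Project each entry of $\Psi_a$ orthogonally, in $L_2(\{\pm1\}^m)$, onto the complement of the kernel. Call the result $\bar\Psi_a$.

We have $\bar\Psi_a\ne0$. To see this, note that $U_{\xi^a}\ne0$ by (4), and that the columns of $G$ span all constant vectors. So the constant 1 is a linear combination of entries of $\Psi_a$. It is not in the kernel, because $L_a(1)=1$.

Multiply $\Psi_a$ and $\bar\Psi_a$ by a scalar $\zeta_a$ so that $\mathbb E_v\|\bar\Psi_a\|_{\rm F}^2=1$. Then
$$L_a(\|\bar\Psi_a\|_{\rm F}^2)\ge1,\qquad\|\bar\Psi_a(v)\|_{\rm F}^2\le2^n\quad\text{for all }v. \tag{6}$$
Define $H_a=\operatorname{tr}(\bar\Psi_aA\bar\Psi_a^\top)$, so that $0\le H_a\le4^n$. By (5),
$$H_a=\zeta_a^2\,\bar w\,\nu(z)-\operatorname{tr}\big((\Psi_a-\bar\Psi_a)A(\Psi_a+\bar\Psi_a)^\top\big). \tag{7}$$

**Step 3: Bound $L_a(H_a)$ from above.** Let $\mathcal M$ be the span of all products $gg'$, where $g$ is $\bar w$ or an entry of $A$, and $g'$ depends on at most $n-k/2$ blocks. This space does not depend on $a$, and
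$$\dim\mathcal M\le(R^2+1)\,2^n\,2^{\ell(n-k/2)}.$$

Put $\chi_a=z^{[n]}$. We claim that $\chi_a\Lambda H_a\in\mathcal M$. For the first term of (7), this is Lemma A.4(3).

The second term is a linear combination of products of three factors: an entry of $A$, a monomial of degree at most $2D$, and a factor $1-sz^{I'}$ from Step 2. By Lemma A.4(3), $\chi_a\Lambda(1-sz^{I'})$ is a sum of functions of at most $n-k$ blocks. The monomial adds at most $2D\le k/2$ blocks. This proves the claim.

Let $\mathsf P$ be the orthogonal projection onto $\mathcal M$. Then
$$|L_a(H_a)|=|\langle\chi_a\Lambda H_a,\chi_a\rangle|\le8^n\|\mathsf P\chi_a\|_2.$$
The $(2^\ell-1)^n$ functions $\chi_a$ are distinct characters, so $\sum_a\|\mathsf P\chi_a\|_2^2\le\dim\mathcal M$. Hence
$$\mathbb E_aL_a(H_a)\le2^{O(n)-\ell k/4}. \tag{8}$$

**Step 4: Bound $L_a(H_a)$ from below.** Put $\tau=2^{-4n-2}$, and let $\iota(v)$ be the indicator of the event $A(v)\succeq\tau\,\mathrm{Id}$. By Markov's inequality,
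$$\Pr[\iota=0]\le\tau\,\mathbb E\operatorname{tr}A^{-1}\le\tfrac12\,4^{-n}.$$
Together with (6) and $|\Lambda|\le2^n$, this gives $L_a(\iota\|\bar\Psi_a\|_{\rm F}^2)\ge1/2$.

Let $\mathbf m(v)$ be the vector of monomials of degree at most $D$. Write $\bar\Psi_a(v)=N_a(\mathbf m(v)\otimes\mathrm{Id})$. By Parseval's identity, $\|N_a\|_{\rm F}=1$. Then
$$H_a=\tau\iota\|\bar\Psi_a\|_{\rm F}^2+\operatorname{tr}(N_a^\top N_aF),\qquad F=\mathbf m\mathbf m^\top\otimes(A-\tau\iota\,\mathrm{Id}).$$
The function $F$ is psd, does not depend on $a$, and satisfies $\|F\|_{\rm F}\le8^n$. By Lemma D.4,
$$\mathbb E_aL_a(H_a)\ge2^{-4n-3}-2^{O(n)-\ell k/4}. \tag{9}$$

Since $k=\lfloor\kappa n\rfloor$, the bounds (8) and (9) contradict each other for large $n$ once $\ell$ is a sufficiently large multiple of $1/\kappa$. ∎

### D.6 Proof of Corollary 4.2

Suppose $K$ has a lift of size $r$. Then the compact set $K'=K\cap[0,1]^d$ has a lift of size $r+2d$.

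Fix $\xi$. Suppose $\sum_{e\in E^-(\xi)}p_e$ vanished at some $p\in K'$. By upward closure, $K$ would contain the indicator of the set of equations satisfied by $\xi$. That system is solvable, which is a contradiction.

By compactness, there is $\varepsilon\in(0,1]$ such that all the affine functions $\sum_{e\in E^-(\xi)}p_e-\varepsilon$ are nonnegative on $K'$. Evaluate them at the indicators of the unsolvable systems $E^+(t,(1,\dots,1))$, which lie in $K'$. By (1), the resulting matrix is that of Theorem 4.1. Lemma A.2 gives $r+2d+1\ge2^n$, and hence $r=2^{\Omega(d)}$. ∎
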